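# THE EXACT COST OF EXPLAINING MASKED HARD ATTENTION TRANSFORMERS IN LINEAR TEMPORAL LOGIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hard attention transformer (HAT) can be turned into a Linear Temporal Logic (LTL) formula by writing its layers as update rules and unfolding them. The resulting formulas are enormous, and sufficient reasons for individual inputs have been proposed as a remedy. We determine the worst-case cost of both kinds of explanation for HATs with masking, up to a constant factor in the exponent. For dimension $d$, $L$ layers and constant precision, the cost is $2^{\Theta(dL)}$, although the update rules have total size only $L\cdot 2^{O(d)}$. The lower bound is unconditional, holds over a binary alphabet when $L\ge 2\log_2 d$, and applies to every formula that merely tells two particular inputs apart. For sufficient reasons, we also locate the source of the cost. If no masked layer breaks ties towards the attending position, every input has a sufficient reason of length polynomial in the size of the rules. Otherwise, even rules of size $O(\log n)$ can force sufficient reasons of length $n^{\Omega(1)}$ on inputs of length $n$.

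## 1 INTRODUCTION

Masked hard attention transformers (HATs) recognise exactly the languages definable in Linear Temporal Logic (LTL) (Yang et al., 2024), and several other transformer models correspond to fragments of LTL (Jerad et al., 2025; Li & Cotterell, 2025). This suggests explaining and verifying a transformer through an equivalent formula. Anonymous (2027) implemented the idea for HATs without masking. They write each layer as a set of *update rules* and *unfold* the rules into a single formula, the *global encoding*. With three layers and six symbols, their formulas reach length $10^{11}$. They therefore also extract *sufficient reasons*, in the spirit of Shih et al. (2018): formulas that hold on a given input and guarantee its classification. They leave further optimisation and masking for future work. This raises two questions. Can a better extraction method avoid the cost of unfolding? And is it inherently cheaper to explain one decision than the whole model?

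The closest earlier result is due to Bergsträßer et al. (2025), who show that masked HATs can be exponentially more succinct than LTL. Their lower bound passes through automata, so it also bounds the number of *distinct* subformulas. For dimension $d$, $L$ layers and constant precision, $L\cdot2^{O(d)}$ distinct subformulas always suffice. No argument of that kind can therefore account for unfolding, which gives length $2^{O(dL)}$. Other work on the cost of repeated subformulas does not close this gap. The parallel evaluation algorithm of Kuhtz & Finkbeiner (2012) yields lower bounds only under complexity assumptions, and the bounds of Berkholz et al. (2024) concern modal logic over Kripke structures.

We prove that unfolding is optimal up to a constant factor in the exponent (Theorem 3.1). We construct an explicit single-head HAT and two words that it classifies differently, such that every LTL formula with past that distinguishes them has length $2^{\Omega(dL)}$. In particular, if each layer has at most $N$ possible feature vectors, the worst-case length is $N^{\Theta(L)}$. Thus the degree of the polynomial must grow linearly with the depth, whatever extraction method is used.

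Since the bound concerns just two words, it applies equally to sufficient reasons. We show that tie-breaking is responsible. If no masked layer prefers the nearest of the tied positions, every input has a sufficient reason of length $O(|\Sigma|NL)$, where $\Sigma$ is the alphabet (Theorem 3.2). The words in our main theorem are very long, so we also give a separate argument for short inputs (Theorem 3.3).

Our proofs use the tableau view of LTL (Sistla & Clarke, 1985) and words built from nested powers, as in classical hierarchy theorems (Brzozowski & Knast, 1978; Etessami & Wilke, 2000). Looking up the latest occurrence of a key by attention is taken from Bergsträßer et al. (2025). The new step is Lemma 5. It shows that a formula carrying $q\ge1$ bits across long gaps between certain factors must contain $q+1$ *disjoint* subformulas that each detect such a factor. Memory requirements therefore multiply from layer to layer.

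## 2 PRELIMINARIES

Bold letters denote matrices and vectors, and $\mathbf X[i]$ is row $i$ of $\mathbf X$. Inputs are finite non-empty words over a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. In proofs we also use the two-way infinite words $u^{\mathbb Z}=\cdots uuu\cdots$ and $u^{-\omega}xu^{\omega}=\cdots uu\,x\,uu\cdots$.

### 2.1 HARD ATTENTION TRANSFORMERS

We use single-head masked HATs without positional encoding, following Yang et al. (2024). A *transformer* $T$ with $L\ge1$ layers and dimension $d$ embeds the symbols of $\Sigma$ as distinct vectors of $\mathbb R^d$. An input of length $n$ thus becomes an $n\times d$ matrix $\mathbf X_0$. The further *residual matrices* are

$$\mathbf X_\ell=f_\ell\big(\mathbf X_{\ell-1}+\mathbf A^\ell\mathbf X_{\ell-1}\mathbf V^\ell\big)\qquad(1\le\ell\le L),$$

where $f_\ell$ is a ReLU network applied to each row and $\mathbf A^\ell$ is defined as follows. The *mask* of layer $\ell$ makes visible to position $i$ either all positions, or those $j<i$, or those $j>i$. Position $i$ *attends* to a visible $j$ that maximises the score $\mathbf X_{\ell-1}[i]\mathbf Q^\ell(\mathbf X_{\ell-1}[j]\mathbf K^\ell)^T$. Each layer specifies whether the leftmost or the rightmost maximiser is taken. Row $i$ of $\mathbf A^\ell$ is the $j$-th unit vector, or zero if no position is visible. The classification $T(w)$ is obtained by thresholding $\mathbf X_L$ at a designated end of the word.

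A layer is *near* if it combines the mask $j<i$ with rightmost tie-breaking, or $j>i$ with leftmost tie-breaking. All other layers are *far*.

The rows of $\mathbf X_\ell$, over all inputs, are the *feature vectors* of layer $\ell$. We write $N$ for the largest number of feature vectors in a layer $0\le\ell\le L$. If their entries come from a set of $2^p$ numbers, then $T$ has *precision* $p$, and $N\le2^{pd}$. We call $T$ *Boolean* if all entries are $0$ or $1$.

### 2.2 LINEAR TEMPORAL LOGIC

Formulas are built from symbols of $\Sigma$, $\top$ and $\bot$ using $\neg,\wedge,\vee$ and the temporal operators $\mathsf X,\mathsf Y,\mathsf U,\mathsf S$. The formula $\mathsf X\alpha$ holds at $i$ if position $i+1$ exists and satisfies $\alpha$. The formula $\alpha\,\mathsf U\,\beta$ holds at $i$ if $\beta$ holds at some $j\ge i$ and $\alpha$ holds at $i,\dots,j-1$. The operators $\mathsf Y$ and $\mathsf S$ are the mirror images of $\mathsf X$ and $\mathsf U$. We write $w\models\varphi$ if $\varphi$ holds at position 1 of $w$. This logic contains that of Anonymous (2027).

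As in that work, the *length* $|\varphi|$ is the number of nodes in the syntax tree. The *weight* $\|\varphi\|$ is the number of occurrences of symbols of $\Sigma$. Unless we say "distinct", a subformula means an occurrence of a subformula.

**Definition 1.** *A formula* distinguishes *two words if exactly one of them satisfies it. A* global encoding *of $T$ is a formula satisfied by exactly the words that $T$ accepts. A* sufficient reason *for $w$ is a formula $\varphi$ such that $w\models\varphi$, and $T(w')=T(w)$ whenever $w'\models\varphi$.*

## 3 THE COST OF ENCODING HATS INTO LTL

We first recall the upper bound given by unfolding and describe the layers for which it cannot be improved. We then prove the lower bound and turn to sufficient reasons.

### 3.1 UPDATE RULES AND THEIR UNFOLDING

The next proposition restates the known translations (Yang et al., 2024; Bergsträßer et al., 2025; Anonymous, 2027) in terms of $N$.

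**Proposition 1.** *Every transformer has a global encoding of length $N^{O(L)}$ with $L\cdot N^{O(1)}$ distinct subformulas.*

*Proof.* Suppose that, for each feature vector $\mathbf y$ of layer $\ell-1$, the formula $\varphi_{\mathbf y}$ holds exactly at the positions carrying $\mathbf y$. Fix two such vectors $\mathbf x,\mathbf y$. Let $\varphi_=$ and $\varphi_>$ be the disjunctions of the formulas for those vectors to which $\mathbf x$ gives the same score as $\mathbf y$, and a higher score, respectively. A position carrying $\mathbf x$ attends to one carrying $\mathbf y$ exactly when it satisfies:

- $\mathsf Y(\neg\varphi_=\,\mathsf S\,\varphi_{\mathbf y})\wedge\neg\mathsf Y(\top\,\mathsf S\,\varphi_>)$, for mask $j<i$ and rightmost tie-breaking;
- $\mathsf Y(\top\,\mathsf S\,(\varphi_{\mathbf y}\wedge\neg\mathsf Y(\top\,\mathsf S\,\varphi_=)))\wedge\neg\mathsf Y(\top\,\mathsf S\,\varphi_>)$, for mask $j<i$ and leftmost tie-breaking;
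- $\top\,\mathsf S\,(\neg\mathsf Y\top\wedge(\neg\varphi_=\,\mathsf U\,\varphi_{\mathbf y})\wedge\neg(\top\,\mathsf U\,\varphi_>))$, for no mask and leftmost tie-breaking.

The other cases are mirror images, and $\neg\mathsf Y\top$ or $\neg\mathsf X\top$ expresses that nothing is visible. A feature vector of layer $\ell$ is then defined by a disjunction over the cases that produce it. Each layer adds $N^{O(1)}$ distinct subformulas and multiplies the length by $O(N^3)$. Finally, $\top\,\mathsf U\,(\psi\wedge\neg\mathsf X\top)$ evaluates $\psi$ at the last position. □

Our hard transformers apply one map repeatedly. Fix $m\ge2$ and let $\Gamma=\{a_\kappa,b_\kappa:1\le\kappa\le m\}\cup\{\#\}$. The *key* of $a_\kappa$ and $b_\kappa$ is $\kappa$.

**Definition 2.** *A* block *is a word over $\Gamma$ that ends in $\#$ and has no other $\#$. It has a* clash *if, for some key, two successive symbols with that key are equal, ignoring symbols with other keys. A block with a clash emits nothing. A clash-free block $zc\#$, with $c\in\Gamma$, emits the last symbol of $z$ that has the key of $c$, or $\#$ if there is none. The block $\#$ emits $\#$. The map $F:\Gamma^*\to\Gamma^*$ replaces each block by what it emits and deletes any remaining suffix.*

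We store a word over $\Gamma$ in the residual stream with one symbol per position and arbitrarily many *blank* positions in between.

**Lemma 1.** *Three Boolean near layers of dimension $O(\log m)$ turn any stored word $z$ into a stored word $F(z)$.*

*Proof.* All three layers use the mask $j<i$. The matrix $\mathbf V^\ell$ copies the data of the attended position into a zeroed scratch register, which $f_\ell$ reads and clears. We keep a coordinate equal to 1. Keys are stored as $k=\lceil\log_2m\rceil$ bits together with their complements, and these $2k$ coordinates are zero at positions without a key.

In the first layer, the score of $j$ for $i$ is the number of key bits on which they agree, plus $k$ if $j$ holds $\#$. This is bilinear. If $i$ has a key, the score is at most $k$, with equality exactly when $j$ holds $\#$ or a symbol with the same key. Position $i$ records the symbol $p(i)$ of the nearest such $j$. If there is none, which $f_\ell$ can tell from the copied data, it records $\#$. It raises a flag if $p(i)$ equals its own symbol. Positions holding $\#$ record $p(i)=\#$ and raise no flag.

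In the second layer, each position fetches the value $p$ of the nearest earlier non-blank position, with default $\#$. In the third, it attends to the nearest earlier position that is flagged or holds $\#$. A position holding $\#$ thereby learns whether its block has a clash. If not, it stores the fetched symbol. All other positions become blank.

Each $f_\ell$ is a constant-depth Boolean circuit of size polynomial in $k$, and hence a ReLU network of polynomial size. □

### 3.2 GLOBAL ENCODING

Our main result is the following.

**Theorem 3.1.**

*(a) For all $m\ge2$ and $r\ge1$, there is a Boolean transformer over $2m+2$ symbols, with $3r+1$ layers and dimension $O(\log m)$, that classifies differently two words which no formula of length less than $m^r$ distinguishes.*

*(b) There is $c>0$ such that, for all sufficiently large $d$ and all $L\ge2\log_2d$, there is a Boolean transformer over $\{0,1\}$, with $L$ layers, dimension $d$ and $L\cdot d^{O(1)}$ parameters, that classifies differently two words which no formula of length less than $2^{cdL}$ distinguishes.*

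A global encoding must distinguish the two words. In (a) we have $N=m^{O(1)}$, so the bound $N^{O(L)}$ of Proposition 1 is tight. Part (b) shows the same for the bound $2^{O(dL)}$ at constant precision. A logarithmic lower limit on $L$ is needed in (b), since $N<3^{2^L}$ over a binary alphabet.

For the proof, fix an alphabet, and put $s=m^r$ and $M=2s+1$. Call a formula *short* if its length is at most $s$. We begin with a local description of truth that allows words to be cut and pasted.

**Definition 3.** *A* wire *of $\varphi$ is a subformula $\alpha\,\mathsf U\,\beta$ or $\alpha\,\mathsf S\,\beta$. A* label *assigns a truth value to every subformula of $\varphi$. A wire is* blocked *in a label if $\beta$ is true or $\alpha$ is false. A* run *of $\varphi$ on a finite or infinite word gives each position a label, so that at every position $i$:*

1. *symbols, constants and Boolean connectives have their usual values, and each blocked wire has the value of its right argument $\beta$;*
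2. *if $i+1$ exists, $\mathsf X\alpha$ has the value of $\alpha$ at $i+1$, and each unblocked $\mathsf U$-wire has the same value as at $i+1$;*
3. *if $i-1$ exists, the corresponding conditions hold for $\mathsf Y$ and $\mathsf S$.*

On a finite word, the actual truth values form the *true run*. It is the only run in which the subformulas of conditions 2 and 3 are false when the required neighbour is missing. This requirement concerns only the first and last labels, which we call the *end labels*. Hence:

> (∗) If some run of $\varphi$ on $w'$ has the same end labels as the true run on $w$, then $\varphi$ does not distinguish $w$ and $w'$.

A *pattern* on a non-empty word $u$ is a labelling of $u$ whose repetition is a run on $u^{\mathbb Z}$. A wire is *open* in a pattern if it is blocked at none of its positions. An open wire has a constant value in the pattern.

**Lemma 2.** *Let $\varphi$ be short.*

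*(i) Two runs on the same finite word with the same end labels are equal.*

*(ii) In a run on $u^n$ with $n\ge M$, the copies of $u$ numbered $s,\dots,n-s+1$ all carry the same labelling, and it is a pattern.*

*(iii) If two patterns on $u$ differ on a subformula $\chi$, then some wire of $\chi$ is open in both and has different values in them.*

*Proof.* (i) Use induction on subformulas. Given their arguments, $\mathsf X$- and $\mathsf U$-subformulas are determined backwards from the last label. Likewise, $\mathsf Y$- and $\mathsf S$-subformulas are determined forwards from the first.

(ii) We show that a subformula with temporal nesting depth $h$ takes the same values on all the copies $h+1,\dots,n-h$. The induction is immediate except for wires. The arguments of a wire of depth $h$ repeat on the copies $h,\dots,n-h+1$. If the wire is never blocked there, it is constant there. Otherwise it is blocked in each of these copies, so its values on a copy are determined by its arguments on that copy and an adjacent one. This completes the induction. As $h\le s-1$, the stated copies agree. There are at least three of them, so their labelling is a pattern.

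(iii) Take a minimal subformula of $\chi$ on which the patterns differ. In a pattern, every subformula except an open wire is determined by the word and by its arguments. □

We measure how hard it is for a formula to notice a word $x$ in a periodic background.

**Definition 4.** *For a pattern $\pi$ on $u$, a $\pi$-*excursion *over $x$ is a run on $u^{-\omega}xu^\omega$ in which all but finitely many of the displayed copies of $u$ carry $\pi$. A formula $\varphi$* detects $x$ against $u$ *if it has a pattern $\pi$ in which $\varphi$ is false everywhere, and a $\pi$-excursion over $x$ in which $\varphi$ is true somewhere.*

**Lemma 3.** *If a short formula $\varphi$ distinguishes $u^{2M}$ and $u^Mxu^M$, then a short formula of weight at most $\|\varphi\|$ detects $x$ against $u$.*

*Proof.* Suppose there is no such formula. Let $\pi$ be the pattern that Lemma 2(ii) gives for the true run on $u^{2M}$. We construct a $\pi$-excursion over $x$, one subformula at a time.

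The values of symbols, constants, Boolean connectives, $\mathsf X$ and $\mathsf Y$ are forced, and they agree with $\pi$ far from $x$. A wire that is not open in $\pi$ is blocked in every distant copy of $u$. Its values are therefore also forced, and they agree with $\pi$ far from $x$. Now consider a wire with arguments $\alpha,\beta$ that is open in $\pi$. If $\neg\alpha$ or $\beta$ were true somewhere, that formula would detect $x$ against $u$. So the wire is never blocked, and we give it everywhere its value in $\pi$.

By Lemma 2(ii), the outermost copies of $u$ in the central factor $u^{s+1}xu^{s+1}$ of this excursion carry $\pi$. Substitute this labelled factor for the middle $2s+2$ copies in the true run on $u^{2M}$. We obtain a run on $u^Mxu^M$ with unchanged end labels, contradicting (∗). □

For finite non-empty words, write $x\equiv x'$ if every short formula has the same pairs of end labels among its runs on $x$ as among its runs on $x'$. The conditions linking adjacent positions involve only their labels. We may therefore replace a factor of a run by an equivalent word, keeping the end labels of the factor and all labels outside it.

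**Lemma 4.** *For every non-empty set $Z$ of non-empty words, there is a product $e$ of words of $Z$ such that $eze\equiv e$ for all $z\in Z$.*

*Proof.* The relation $\equiv$ is a congruence, and it has finite index because there are finitely many short formulas. Lemma 2(ii) allows a middle copy to be duplicated or deleted, so $x^M\equiv x^{M+1}$ for all $x$. The classes of products of words of $Z$ thus form a finite semigroup $S$ whose subgroups are all trivial. The minimal ideal of a finite semigroup contains an idempotent $e$, and for such an idempotent $eSe$ is a group (see Pin, 1986). Hence $eSe=\{e\}$. □

We now construct the two words. Take a Gray code on the keys $1,\dots,m-1$. This is a list of all $2^{m-1}$ sets of these keys, starting with $\emptyset$, in which consecutive sets differ in one key. Let $g$ be the word of length $2^{m-1}-1$ that has $a_\kappa$ for each insertion of $\kappa$ and $b_\kappa$ for each deletion. The symbols of each key alternate in $g$.

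For every $y\in\Gamma$ there is a clash-free block $G_y$ that begins with $g$ and emits $y$. For $y=\#$, take $ga_m\#$. If $y$ has key $\kappa$, continue the alternation of $a_\kappa$ and $b_\kappa$ after $g$ for two or three symbols, so that the last but one is $y$, and append $\#$.

Let $\mathcal B$ be the finite set of blocks obtained from some $G_y$ by replacing a non-empty factor $z$ of its prefix $g$ by $zz$. The sets in the Gray code are distinct, so some key occurs an odd number of times in $z$. The first and last symbols of $z$ with that key are equal. Thus *every block in $\mathcal B$ has a clash*.

**Definition 5.** *Let $u_0$ and $x_0(y)$, for $y\in\Gamma$, be arbitrary non-empty words. Given $u_j$ and the words $x_j(y)$, let $\langle z\rangle$ be the result of replacing each symbol $y$ of $z$ by $u_j^Mx_j(y)$. Let $e$ be given by Lemma 4 for $\{\langle z\rangle:z\in\mathcal B\}$. Put*

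$$u_{j+1}=\prod_{z\in\mathcal B}e\langle z\rangle e,\qquad x_{j+1}(y)=e\langle G_y\rangle e,$$

*with the product taken in any order. Let $t_j$ be the least weight of a short formula that detects some $x_j(y)$ against $u_j$, or $\infty$ if there is none.*

The following lemma is the core of the argument.

**Lemma 5.** *We have $t_0\ge1$ and $t_{j+1}\ge m\,t_j$ for all $j\ge0$.*

*Proof.* In a pattern of a formula of weight 0, every subformula is constant, by induction. This constant labelling is a run on every word. By Lemma 2(i) it is the only excursion for that pattern, so the formula detects nothing. Hence $t_0\ge1$.

Suppose $t_{j+1}<\infty$. Among the short formulas that detect some $x_{j+1}(y)$ against $u_{j+1}$, choose $\varphi$ of least weight and, subject to that, of least length. Let $\Pi$ and $\rho$ be the pattern and the excursion that witness the detection.

No wire is constant along $\rho$, since we could otherwise replace it by $\top$ or $\bot$. Moreover, *no wire is monotone along $\rho$*. Indeed, $\rho$ repeats the same pattern $\Pi$ at both ends, so a monotone wire would be constant.

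The word underlying $\rho$ has the form $\langle\zeta\rangle$ for a two-way infinite word $\zeta$ over $\Gamma$. Call the factor $u_j^M$ introduced for each symbol of $\zeta$ a *gap*. By Lemma 2(ii), the middle copy of $u_j$ in a gap carries a pattern, which we call its *gap pattern*. Let $\mathcal O$ be the set of wires that are open in at least one gap pattern.

**Claim 1.** *$|\mathcal O|\ge m-1$.*

By Lemma 2(iii), a gap pattern is determined by the values that the wires in $\mathcal O$ take at its first position. So there are at most $2^{|\mathcal O|}$ gap patterns. It suffices to show that the gaps for the first $2^{m-1}$ symbols of $G_y$ have distinct patterns.

Suppose two of them agree. Duplicate the part of $\rho$ that starts with the middle copy of the first gap and ends just before the middle copy of the second. This gives a run $\rho'$ in which $\varphi$ is still true somewhere. Its underlying word is $u_{j+1}^{-\omega}\,e\langle z'\rangle e\,u_{j+1}^{\omega}$ for some $z'\in\mathcal B$. This word is a concatenation of *units* $e\langle z\rangle e$ with $z\in\mathcal B$.

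Every unit is equivalent to $e$. Replace each unit by $e$, keeping its end labels. The result is a run on $e^{\mathbb Z}$, and by Lemma 2(ii) it labels all copies of $e$ alike. Hence all units have the same end labels in $\rho'$. Each unit also occurs, as a word, in a distant copy of $u_{j+1}$ that carries $\Pi$. By Lemma 2(i), the two occurrences are labelled identically. So $\varphi$ is false throughout $\rho'$. This contradiction proves Claim 1.

Call an argument of a wire in $\mathcal O$ *free* if it contains no wire of $\mathcal O$, not even at its root.

**Claim 2.** *Every free argument has weight at least $t_j$.*

Let $\gamma$ be a free argument of $v\in\mathcal O$. Put $\gamma^*=\neg\gamma$ if $\gamma$ is the left argument, and $\gamma^*=\gamma$ if it is the right one. Then $\gamma^*$ is short and has the same weight as $\gamma$. By Lemma 2(iii), all gap patterns restrict to the same pattern $\pi$ of $\gamma$. As $v$ is open in one of them, $\gamma^*$ is false throughout $\pi$.

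On the other hand, $\gamma^*$ is true somewhere in $\rho$. Otherwise $v$ would have the same value at all positions where it is blocked, and so would be monotone. A position where $\gamma^*$ is true lies between the middle copies of two consecutive gaps. Take the part of $\rho$ from the first of these copies to the second, restrict it to $\gamma^*$, and extend it by copies of $\pi$ in both directions. This excursion shows that $\gamma^*$ detects some $x_j(y')$ against $u_j$, which proves Claim 2.

It remains to count. The wires in $\mathcal O$ have $2|\mathcal O|$ arguments. Map each argument that is not free to a topmost wire of $\mathcal O$ inside it. This map is injective, and its image misses every wire of $\mathcal O$ that has no ancestor in $\mathcal O$. Such a wire exists by Claim 1. There are therefore at least $|\mathcal O|+1\ge m$ free arguments. They are pairwise disjoint, since an argument properly containing another would contain its parent, which is in $\mathcal O$. Claim 2 now gives $\|\varphi\|\ge m\,t_j$. □

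*Proof of Theorem 3.1.* Let $w=u_r^{2M}$ and $w'=u_r^Mx_r(\#)u_r^M$. By Lemmas 3 and 5, a short formula that distinguishes them has weight at least $t_r\ge m^r$. So no formula of length less than $m^r$ distinguishes them, however $u_0$ and the $x_0(y)$ are chosen.

Each word in Definition 5 is built as a product of the words $u_0$ and $x_0(y)$. Define its *content* by deleting each factor $u_0$ and replacing each factor $x_0(y)$ by $y$. We show by induction that $F^j$ maps the content of $u_j$ to the empty word and that of $x_j(y)$ to $y$, and that their images under $F^i$, for $i<j$, are products of blocks.

This is clear for $j=0$. For the step, note that $F$ respects concatenation of products of blocks. Thus $F^j$ maps the content of $u_{j+1}$ to a product of blocks from $\mathcal B$, which emit nothing. For $x_{j+1}(y)$, the product also includes one block $G_y$, which emits $y$. This completes the induction. In particular, $F^r$ maps the content of $w$ to the empty word and that of $w'$ to $\#$.

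(a) Let the alphabet be $\Gamma$ together with a blank symbol $u_0$, and let $x_0(y)=y$. Use Lemma 1 $r$ times. One more layer checks whether any non-blank position remains. The resulting transformer classifies $w$ and $w'$ differently.

(b) We place a decoder in front of this transformer. A *packet of order $i$* is a string of $2^i+2$ bits. Write a packet $c_1c_2c_3$ of order 0 as $c_10c_20c_30110$. To write a packet of order $i+1$, split it into halves, prefix the first half by 0 and the second by 1, and write the two resulting packets of order $i$. Let $u_0=0$. Let $x_0(y)$ be the written form of the binary code of $y$, padded to a packet of order $h=\lceil\log_2\lceil\log_2(2m+1)\rceil\rceil$.

In any product of these words, $11$ occurs only at the designated place in a packet of order 0. Seven near layers with constant scores let each position collect the preceding seven bits, and so recover these packets. Each further order takes one layer: a packet that starts with 1 attends to the nearest earlier packet and merges with it, while packets that start with 0 become blank. After $7+h$ layers of dimension $O(\log m)$, the residual stream stores the content of the input.

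The whole transformer has $8+h+3r$ layers and dimension at most $C\log_2m$, for a constant $C\ge2$. Take $m=2^{\lfloor d/C\rfloor}$ and $r=\lfloor(L-8-h)/3\rfloor$. For large $d$ we have $h\le\lceil\log_2d\rceil$, so $L\ge2\log_2d$ gives $r\ge L/7$. Pad with zero coordinates and identity layers. Then $m^r\ge2^{cdL}$ for an absolute constant $c>0$. □

The proof is unchanged if formulas may use arbitrary Boolean connectives, or arbitrary sets of symbols as atoms of length one. Naming a few subformulas does not remove the cost either. A formula with $q$ non-recursive auxiliary definitions and total length $S$ unfolds to length at most $S^{q+1}$, so in (b) it needs $S\ge2^{cdL/(q+1)}$.

### 3.3 SUFFICIENT REASON

A sufficient reason for either word in Theorem 3.1 must distinguish it from the other. Conversely, a global encoding or its negation is a sufficient reason for any input. This gives the following.

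**Corollary 1.** *For transformers of constant precision over $\{0,1\}$, with sufficiently large dimension $d$ and $L\ge2\log_2d$ layers, the worst-case length of a shortest sufficient reason is $2^{\Theta(dL)}$. This holds both for accepted and for rejected inputs.*

Near layers are essential to this bound. Transformers with only far layers include those without masking. They also include leftmost HATs with mask $j<i$, which have the expressive power of fixed-precision softmax transformers (Jerad et al., 2025; Li & Cotterell, 2025). For these we adapt the first-and-last-occurrence argument used for unary temporal logic (Etessami et al., 2002).

**Theorem 3.2.** *If all layers of $T$ are far, every input has a sufficient reason of length $O(|\Sigma|NL)$, which can be read off from its residual matrices.*

*Proof.* Run $T$ on $w$. For each $\ell<L$ and each vector occurring in $\mathbf X_\ell$, mark the first and the last position where it occurs. There are $t\le2NL$ marks, and they include both ends of $w$. Let $c_1,\dots,c_t$ be the marked symbols, and let $A_i$ be the set of symbols strictly between marks $i$ and $i+1$. Define

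$$\psi_t=c_t\wedge\neg\mathsf X\top,\qquad\psi_i=c_i\wedge\mathsf X\Big(\big(\textstyle\bigvee A_i\big)\,\mathsf U\,\psi_{i+1}\Big).$$

The formula $\psi_1$ has length $O(|\Sigma|t)$ and defines $c_1A_1^*c_2\cdots A_{t-1}^*c_t$, which contains $w$.

Let $w'$ belong to this language, and fix a factorisation of it, which places $t$ marks in $w'$. Call a position of $w'$ and a position of $w$ *twins* if they are corresponding marks, or if they hold the same symbol and lie strictly between the same two consecutive marks. Every position of $w'$ has a twin. We show by induction on $\ell$ that twins have the same feature vector in layer $\ell$. The case $\ell=0$ is clear.

Assume the statement for some $\ell<L$. An unmarked position of $w'$ has an unmarked twin, so its vector also occurs at an earlier mark and at a later mark. Hence the first and last occurrences of every vector are at the same marks in both words. Twins therefore see the same vectors to their left, in the same order of first occurrence. They see the same vectors to their right, in the same order of last occurrence. Both orders also agree on the whole word. In a far layer, these data and the position's own vector determine the vector it attends to. This completes the induction. The corresponding ends of the two words are twins, so $T(w')=T(w)$. □

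For the unmasked model of Anonymous (2027), their Proposition 2 gives an even simpler answer, because only the order of first occurrences of symbols matters. If that order is $c_1,\dots,c_t$, take the conjunction of $\neg c_{i+1}\,\mathsf U\,c_i$ for $i<t$, of $\top\,\mathsf U\,c_t$, and of $\neg(\top\,\mathsf U\,c)$ for each absent symbol $c$. This sufficient reason has length at most $5|\Sigma|$. For their alphabet of 1,000 symbols that is 5,000, whereas they report lengths above $4\cdot10^{10}$ from unfolding.

We finally consider short inputs. A word of length $n$ always has a sufficient reason of length $O(n)$, namely the formula that spells it out. With near layers, this can be optimal up to a polynomial even when the update rules have size $O(\log n)$. The proof uses the linear recurrence of substitution words (Durand et al., 1999), which we verify directly for the word we need.

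**Theorem 3.3.** *For every $n=2^k$, there are a Boolean transformer over two symbols, with constant dimension and $2k+1$ layers, and an input of length $n$ whose sufficient reasons all have length greater than $(n/200)^{1/7}$.*

*Proof.* Let $\sigma$ be the substitution $a\mapsto ab$, $b\mapsto aa$, and let $P=abaaabab\cdots$ be its infinite fixed point. Put $w=\sigma^k(a)$ and $w'=\sigma^k(aba)$. Both are prefixes of $P$, and $w'$ begins and ends with $w$.

Suppose $z$ begins with $a$ and has no factor $bb$. Then $z$ is recovered from $\sigma(z)$ as follows: each $b$ becomes $a$, each $a$ that has a $b$ two symbols earlier becomes $b$, and all other symbols are erased. Two layers that attend to the nearest earlier non-blank position implement this step. After $k$ steps, $w$ and $w'$ have become $a$ and $aba$. A last layer checks for a $b$. It now suffices to show that no formula $\varphi$ with $200|\varphi|^7\le n$ distinguishes $w$ and $w'$.

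We need the following property of $P$.

> (†) Fix a factor of $P$ of length $\lambda$ and a position in that factor. Among any $16\lambda$ consecutive positions of $P$, one is the chosen position of an occurrence of the factor.

To see this, take $j$ with $\lambda\le2^j<2\lambda$. The factor lies in $\sigma^j(aa)$, $\sigma^j(ab)$ or $\sigma^j(ba)$, and hence in $\sigma^{j+2}(a)=\sigma^j(abaa)$. The word $P$ is a product of the words $\sigma^{j+3}(a)$ and $\sigma^{j+3}(b)$. Both have length $2^{j+3}<16\lambda$ and begin with $\sigma^{j+2}(a)$, which proves (†).

Call a position $i$ of $w$ *$Z$-interior* if $Z<i\le n-Z$. Its *$R$-window* is the factor from $i-R$ to $i+R$.

**Claim 3.** *For every formula $\chi$, any two $48|\chi|^7$-interior positions of $w$ with the same $|\chi|^6$-window agree on $\chi$.*

We use induction on $\chi$. Only the case where $\chi$ is a wire needs an argument. Let its arguments be $\gamma$ and $\delta$, of lengths $q\le q'$, and define $\gamma^*$ and $\delta^*$ as in Claim 2. Let $I$ be the set of $48q'^7$-interior positions. Since $|\chi|\ge q'+1$, all positions within distance $48q'^6$ of a $48|\chi|^7$-interior position lie in $I$.

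- Suppose $\gamma^*$ holds somewhere in $I$. By (†) and the induction hypothesis, it holds among any $16(2q^6+1)\le48q^6$ consecutive positions of $I$. The wire is blocked there. Its value is thus determined by a window of radius $q'^6+48q^6\le(q'+q)^6\le|\chi|^6$.
- Suppose $\delta^*$ holds somewhere in $I$ but $\gamma^*$ does not. Then the wire is blocked among any $48q'^6$ consecutive positions of $I$, always with the same value. It is therefore constant on the $48|\chi|^7$-interior positions.
- If neither holds anywhere in $I$, the wire is constant on $I$.

This proves Claim 3.

Put $R=|\varphi|^6$ and $Z=48|\varphi|^7$. By Claim 3, the label of a $Z$-interior position in the true run on $w$ is a function of its $R$-window. We have $n-2Z-1\ge16(2R+2)$. So by (†), every factor of $P$ of length $2R+2$ occurs in $w$ with both central positions $Z$-interior.

Label the first $Z$ and the last $Z$ positions of $w'$ as in $w$, and label the others according to their windows. Each pair of adjacent labelled positions of $w'$ then also occurs in the true run on $w$. We have obtained a run on $w'$ with the same end labels, and (∗) applies. □

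## 4 CONCLUSION

For masked HATs of constant precision, the worst-case length of an LTL explanation is $2^{\Theta(dL)}$, whether it describes the whole model or a single decision. A general extraction method that is polynomial in the size of the update rules must therefore keep subformulas shared or named. When all layers are far, sufficient reasons of polynomial length always exist and are easy to compute.

Our lower bounds concern constructed weights, and particular trained models may admit shorter formulas. The words in Theorem 3.1 have length at least doubly exponential in $d$, and the exact trade-off between $d$, $L$ and the input length remains open. So does the existence of global encodings of length polynomial in $N$ and $L$ for HATs without masking. Such a transformer is computed by a Boolean circuit of that size over statements about the occurrence and order of symbols. A negative answer would therefore separate polynomial-size Boolean circuits from polynomial-size Boolean formulas.

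## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and no experiments were run.
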